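\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{bm,cite,amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cor}{cor}
\def\la{\langle} \def\ra{\rangle}
\def\va{\bm a} \def\vc{\bm c} \def\ve{\bm e} \def\vf{\bm f}
\def\vu{\bm u} \def\vv{\bm v} \def\vx{\bm x} \def\vy{\bm y}
\def\T{\mathbb T} \def\E{\mathbb E} \def\tO{\widetilde O}
\def\eps{\varepsilon}

\begin{document}
\title{Joint Blind Super-Resolution and Demixing in ISAC without Codebooks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Integrated Sensing and Communication (ISAC), one receiver may have to separate $K$ users whose $r$-path channels and waveforms are all unknown. Existing guarantees place each waveform in a low-dimensional subspace, or codebook, known to the receiver. We show that sensing does not need the codebooks. For white waveforms and random off-grid channels with $r\ge4$, the magnitudes of $n\ge K^2r\,\mathrm{polylog}(n)$ samples determine every channel to any fixed accuracy, up to an unavoidable shift, reflection and phase. A lower bound of order $K^2r\log K$ shows that this is optimal up to logarithmic factors. With $K^2r^2\,\mathrm{polylog}(n)$ samples our method runs in quasi-polynomial time, and in polynomial time if also $n\ge(Kr^2)^{1+\beta}$ for a fixed $\beta>0$.
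\end{abstract}

\section{Introduction}
ISAC systems let radar and communication signals share one band. A common receiver then sees several unknown waveforms, each distorted by its own multipath channel. Xiang et al.\ \cite{xiang} treat this as a Joint Blind Super-resolution and Demixing (JBSD) problem and solve it by Riemannian gradient descent.

The problem has more unknowns than samples. The usual remedy is to give the receiver a low-dimensional codebook for each user, which both reduces the number of unknowns and tells the users apart. However, a passive radar has no agreement with its illuminators, and a user who fills every subcarrier with data has no low-dimensional codebook.

In this paper, we ask whether the channels can be resolved and separated with no codebooks, from one antenna and one block of samples. The question is meaningful because of a feature of the model in \cite{xiang}: all paths of a user carry the same waveform, so they interfere and leave a pattern in the received power. We prove that the sum of these patterns identifies every user, and that the sample complexity is $K^2r$ up to logarithmic factors. The main tool is a structure lemma. It says that a well-spread spike train can correlate with the summed pattern only through shifted or reflected pieces of the true channels.

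\section{Problem Formulation}
User $k$ reaches the receiver through $r$ paths with delays $\tau_{k,p}\in\T=\mathbb R/\mathbb Z$ and amplitudes $d_{k,p}\in\mathbb C$. Adding noise $w$, possibly zero, to the model of \cite{xiang}, we observe the Fourier samples
\begin{align}\label{model}
y[j]=\sum_{k=1}^K g_k[j]\,x_k[j]+w[j],\qquad
\vx_k=\sum_{p=1}^r d_{k,p}\va_{\tau_{k,p}},\qquad \va_\tau[j]=e^{-\imath2\pi j\tau}.
\end{align}
For convenience $n\ge3$ is odd and $|j|\le(n-1)/2$; centering the index only rotates the phases of the amplitudes. The subspace assumption is $\bm g_k=\bm B_k\bm h_k$ with a known $\bm B_k\in\mathbb C^{n\times s}$. We do not make it.

We use the normalized inner product $\la\vv,\vx\ra=\frac1n\sum_j\overline{v[j]}x[j]$ and its norm $\|\cdot\|$. The product $\odot$ and the square $|\vv|^2$ are entrywise, and $|t|$ is the distance from $t\in\T$ to $0$.

If the waveforms are independent and white and the noise has variance $\sigma^2$, then given the channels
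\begin{align}\label{profile}
\E|y[j]|^2=\sigma^2+\sum_k|x_k[j]|^2 .
\end{align}
For circular Gaussian waveforms and noise, \eqref{profile} determines the law of $\vy$. No receiver can then find the order of the users, or distinguish a channel from its shift, its conjugate reflection or a unimodular multiple. With $\vx^+=\vx$ and $\vx^-=\overline{\vx}$, we therefore define
\begin{align*}
\dist(\vv,\vx)=\min_{|\alpha|=1,\ \theta,\ \pm}\|\vv-\alpha\,\va_\theta\odot\vx^\pm\|,\qquad
\cor(\vv,\vx)=\max_{\theta,\ \pm}|\la\va_\theta\odot\vx^\pm,\vv\ra| .
\end{align*}
Both are symmetric, and
\begin{align}\label{distcor}
\dist(\vv,\vx)^2=\|\vv\|^2+\|\vx\|^2-2\cor(\vv,\vx),\qquad
|\cor(\vv,\vx)-\cor(\vv,\vx')|\le\|\vv\|\dist(\vx,\vx').
\end{align}
The goal is to estimate every $\vx_k$ in this distance. Note that if each path carried an independent white Gaussian waveform, $\vy$ would contain no information about the delays.

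With a known codebook, the case $K=1$ is solved by atomic norm minimization \cite{chi} and by the vectorized Hankel lift \cite{vhl}. Two users are treated in \cite{vargas}. For general $K$, and up to logarithmic, coherence and conditioning factors, the convex method of \cite{daei} uses $Ksr$ samples, and the nonconvex methods of \cite{chen,xiang} use $K^2s^2r^2$. None of these results applies when the codebooks are unknown or $s\ge n$. The blind receiver of \cite{pu} relies instead on an antenna array and asymmetric constellations.

For $K=1$, inverting \eqref{profile} is sparse Fourier phase retrieval. Uniqueness for collision-free supports is studied in \cite{ranieri}, off-grid recovery from autocorrelation peaks in \cite{baechler}, and stability on a periodic grid in \cite{zhang}. The algorithm of \cite{joh} recovers random on-grid signals of sparsity $n^{1/2-\beta}$, and of sparsity $n^{1/4-\beta}$ under noise. These works concern one signal. In multireference alignment, mixtures are separated with the help of third-order invariants \cite{boumal}, which are unavailable here. Our subject is demixing from \eqref{profile} alone, for which we know of no earlier guarantee.

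\section{Algorithms}
The receiver knows $K$, $r$, an accuracy $\eps\in(0,1/2]$, and the bounds $\kappa,\nu\ge1$ of Section~\ref{sec:results}. Set
\begin{align*}
L=\kappa\nu\eps^{-1}\log n,\qquad \delta=L^2/n,\qquad \lambda_1=1+r^2/n .
\end{align*}
Locations, moduli and phases are searched on grids of mesh $n^{-10}$. Evaluating $\cor$ on this grid causes a negligible error, which we ignore. A \emph{cell} is one of the $n$ arcs $[l/n,(l+1)/n)$.

\subsection{Few Paths}
As in \cite{baechler}, we start from the autocorrelation, which we estimate by
\begin{align*}
R(t)=\frac Ln\sum_j e^{-\pi(Lj/n)^2}|y[j]|^2e^{\imath2\pi jt}.
\end{align*}
A \emph{peak} is a grid point $t$ with $|t|\ge\delta$ and $|R(t)|\ge1/2$ that maximizes $|R|$ within distance $6\delta$, with ties broken by a fixed order. Thus peaks are more than $6\delta$ apart. We write $t\sim t'$ if $t-t'$ or $t'-t$ is within $\delta$ of a peak. Algorithm~\ref{alg1} finds the users as cliques of this relation.

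\begin{algorithm}[ht]
\caption{Demixing by cliques}\label{alg1}
\For{$l=1,\dots,K$}{
Find peaks $t\sim t'$ such that $V=\{t,t'\}\cup\{\text{peaks }v: v\sim t,\ v\sim t'\}$ has $r-1$ elements\;
Let $t''$ be the peak nearest to $t-t'$, and put $\alpha=|R(t)R(t')/R(t'')|^{1/2}$\;
Output $\hat\vx_l=\alpha\va_0+\alpha^{-1}\sum_{v\in V}R(v)\va_v$\;
Delete the peaks within $\delta$ of a difference of two points of $V\cup\{0\}$\;}
\end{algorithm}

\subsection{Many Paths}
The fluctuations of $R$ have order $Kr/\sqrt n$, so they bury the peaks when $n\ll K^2r^2$. We then test whole channels. A \emph{candidate} $u$ is a list of between $r/2$ and $r$ \emph{atoms} $(u_a,t_a)$ on the grid, with $1\le|u_a|\le\kappa$. Put $\vu=\sum_au_a\va_{t_a}$ and $E_u=\sum_a|u_a|^2$. The candidate is \emph{admissible} if
\begin{itemize}
\item[(A1)] each cell contains at most $L^6$ of the $t_a$ and at most $L^6\lambda_1$ of the $t_a-t_b$, $a\ne b$;
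\item[(A2)] $\big\||\vu|^2\big\|\le L^6r$.
\end{itemize}
Its score is
\begin{align*}
\hat Q(u)=\frac1n\sum_j\big(|y[j]|^2-\|\vy\|^2\big)\,|\vu[j]|^2 .
\end{align*}

\begin{algorithm}[ht]
\caption{Demixing by scores, from a list of candidates}\label{alg2}
\For{$l=1,\dots,K$}{
Maximize $\hat Q(u)/E_u$ over the admissible $u$ in the list with $\cor(\vu,\hat\vx_{l'})\le r/(8\kappa^2)$ for all $l'<l$\;
Output $\hat\vx_l=\hat Q(u)^{1/2}\,\vu/E_u$\;}
\end{algorithm}

The \emph{full list} contains all $n^{O(r)}$ candidates. The \emph{short list} adapts the intersection step of \cite{joh}. Let
\begin{align*}
m=3\left\lceil\frac{6\log n}{\log(n/(Kr^2))}\right\rceil .
\end{align*}
For all multiples $v_1,\dots,v_m\in\T$ of $1/n$ and each grid value $\alpha\in[1,\kappa]$, take the atoms $(R(t)/\alpha,t)$ at the peaks $t$ with $t\sim v_b$ for every $b\le m$. Clip their moduli to $[1,\kappa]$ and round to the grid. This gives at most $n^{m+O(1)}$ candidates.

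\section{Theoretical Results}\label{sec:results}
Our results rest on two assumptions.

\begin{assumption}[White waveforms]\label{as1}
The variables $g_k[j]$ and $w[j]$ are centered, and independent of each other and of the channels. They satisfy $\E|g_k[j]|^2=1$ and $\E|w[j]|^2=\sigma^2$, and their sub-Gaussian norms are at most $\nu$ and $\nu\sqrt{Kr}$, respectively.
\end{assumption}

\begin{assumption}[Random channels]\label{as2}
The delays $\tau_{k,p}$ and the phases of the $d_{k,p}$ are independent and uniform. The moduli $|d_{k,p}|$ are arbitrary fixed unknown numbers in $[1,\kappa]$.
\end{assumption}

Assumption~\ref{as1} covers Gaussian, PSK and QAM symbols, and noise as strong as all users together. It also holds for $\bm g_k=\bm B_k\bm h_k$, with $\nu$ independent of $s$, when $\bm h_k$ is a unit vector and the codebooks have independent, bounded, standardized entries. After rescaling, both assumptions hold in the experiments of \cite{xiang} without separation.

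\begin{theorem}\label{th1}
There are absolute constants $c_1,C_0$ with the following property. Let Assumptions~\ref{as1} and~\ref{as2} hold, let $r\ge4$, and let
\[n\ge K^2r\,L^{C_0}.\]
Run Algorithm~\ref{alg1} if $r\le L^{c_1}$, and Algorithm~\ref{alg2} with the full list otherwise. With probability at least $1-\eps$, the outputs can be ordered so that
\begin{align}\label{goal}
\dist(\hat\vx_k,\vx_k)\le\eps\sqrt r\qquad\text{for all }k=1,\dots,K.
\end{align}
Moreover, for each $k$, after a shift and possibly a reflection, all but $\eps r$ delays of user $k$ lie within $\eps/n$ of distinct spikes of $\hat\vx_k$.
\end{theorem}

Since $\E\|\vx_k\|^2\ge r$, the bound \eqref{goal} is a relative error bound.

\begin{theorem}\label{th2}
If $n\ge K^2r^2L^{C_0}$, then Theorem~\ref{th1} also holds with the short list, and the running time is $n^{O(m)}$. This is always quasi-polynomial. It is polynomial if $n\ge(Kr^2)^{1+\beta}$ for a fixed $\beta>0$.
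\end{theorem}

\begin{theorem}\label{th3}
There are absolute constants $C_1,c_2>0$ with the following property. Let both assumptions hold with $r\ge4$, $|d_{k,p}|=1$, $g_k[j]\sim\mathcal{CN}(0,1)$ and $w=0$. If
\[C_1Kr\le n\le c_2K^2r\log(n/r),\]
then every estimator achieves \eqref{goal} for $\eps=1/20$ with probability less than $1/2$.
\end{theorem}

\begin{remark}
In Theorem~\ref{th3} we have $\log(n/r)\ge\log K$. Hence Theorem~\ref{th1} is optimal in both $K$ and $r$ up to logarithmic factors. With known codebooks the sample complexity is linear in $K$ \cite{daei}; without them the factor $K^2$ is necessary.
\end{remark}

\begin{remark}
Our bounds do not involve $s$, and $K^2r$ is smaller than $Ksr$ once $s>K$. In exchange, we recover neither the messages nor the absolute delays, and recovery is approximate. Our channels are random, whereas the theorem of \cite{xiang} allows fixed incoherent channels.
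\end{remark}

\section{Proof of Main Results}
The letters $C,c$ denote positive absolute constants that may change. We write $A\preceq B$ or $A=\tO(B)$ if $|A|\le L^cB$, where $c$ does not depend on $c_1$ or $C_0$. We take $c_1$ large and then $C_0$ much larger. Since $L\ge2$, we have $L\ge\log n\ge C_0\log2$, so $L$ is large as well. Put
\begin{align*}
E_k=\sum_p|d_{k,p}|^2,\qquad \gamma=\frac1r+\frac{K^2r}n,\qquad \chi=\frac{Kr}{\sqrt n},\qquad \lambda=1+\frac{Kr^2}n,
\end{align*}
and note that $\lambda_1\le\lambda\le\gamma r$. An \emph{oriented user} is a pair $i=(k,\pm)$. We write $\vx_i=\vx_k^\pm=\sum_pd_{i,p}\va_{\tau_{i,p}}$, where $\tau_{i,p}=\pm\tau_{k,p}$ and $d_{i,p}$ is $d_{k,p}$ or its conjugate.

A \emph{difference} is a number $\tau_{k,p}-\tau_{k,q}$ with $p\ne q$. Its \emph{label} is $\ve_{k,p}-\ve_{k,q}\in\mathbb Z^{Kr}$. We regard integer vectors as linear forms in the delays. Linearly independent forms take independent uniform values in $\T$.

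We have $\la\va_t,\va_{t'}\ra=\Phi(t-t')$, where $\Phi(t)=\sin(\pi nt)/(n\sin\pi t)$ and $|\Phi(t)|\le\min\{1,1/(2n|t|)\}$. The large sieve \cite{mont} states that $\sum_l|\la\va_{\theta_l},\vv\ra|^2\le2\|\vv\|^2$ for $1/n$-separated points. Consequently, if each cell contains at most $N$ of the points $\theta_l$, then
\begin{gather}
\sum_l|\Phi(\theta-\theta_l)|\le CN\log n\quad\text{for all }\theta,\label{F1}\\
\sum_l|\la\va_{\theta_l},\vv\ra|^2\le CN\|\vv\|^2,\qquad
\Big\|\sum_l\alpha_l\va_{\theta_l}\Big\|^2\le CN\sum_l|\alpha_l|^2 .\label{F2}
\end{gather}
The lemmas cited below are proved in Section~\ref{sec:lemmas}. In the proofs of Theorems~\ref{th1} and~\ref{th2} we work on their events, which fail with probability $O(1/n)$.

\subsection{Proof of Theorem~\ref{th1} for Many Paths}
Let $r>L^{c_1}$ and $\zeta=L^{-c_1/8}$, so that $\gamma^{1/8}\le2\zeta$. We use only one property of the list:
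\begin{align}\label{H}
\text{for each $k$ it contains an admissible $u$ with }\dist(\vu,\vx_k)^2\preceq\zeta r .
\end{align}
The full list has this property, because the rounded true channels are admissible by Lemma~\ref{typ}. That lemma, (A1) and \eqref{F1} also give, for admissible $u$ and $k\ne k'$,
\begin{align}\label{norms}
\|\vu\|^2=E_u+\tO(\lambda_1),\qquad\|\vx_k\|^2=E_k+\tO(\lambda_1),\qquad\cor(\vx_k,\vx_{k'})\preceq\lambda_1 .
\end{align}
For each admissible $u$, Lemma~\ref{structure} provides sets $M_i$ of pairs $(a,p)$, with each atom used at most once overall, such that the vectors
\begin{align}\label{ci}
\vc_i=\sum_{(a,p)\in M_i}u_a\overline{d_{i,p}}\,\va_{t_a-\tau_{i,p}}
\end{align}
satisfy
\begin{align}\label{S}
\la\va_\theta,\vc_i\ra=\la\va_\theta\odot\vx_i,\vu\ra+\tO(\gamma^{1/8}r)\ \text{ for all }i,\theta,\qquad
\hat Q(u)=\sum_i\|\vc_i\|^2+\tO(\gamma^{1/8}r^2).
\end{align}
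We argue by induction. Suppose that the previous outputs are within distance $L^{-4}\sqrt r$ of distinct users, which we call \emph{found}. Let $E_*\ge r$ be the largest $E_k$ among the other users.

\emph{Step 1: the maximum is large.} Let $u^*$ be the candidate in \eqref{H} for a remaining user $k$ with $E_k=E_*$. By \eqref{distcor} and \eqref{norms}, its correlation with each previous output is at most $2\kappa L^{-4}r+\tO(\sqrt\zeta r)$, so it is feasible. By \eqref{S} and \eqref{distcor},
\[\hat Q(u^*)\ge\cor(\vu^*,\vx_k)^2-\tO(\zeta r^2)\ge E_*E_{u^*}-\tO(\zeta r^2).\]
Hence the maximizer $u$ satisfies
\begin{align}\label{low}
\sum_i\|\vc_i\|^2\ge E_*E_u-\tO(\zeta r^2).
\end{align}

\emph{Step 2: the maximizer matches one new user.} Define
\[\vf_{i,p}=\sum_{a:(a,p)\in M_i}u_a\va_{t_a-\tau_{i,p}},\qquad F_i=\sum_p\|\vf_{i,p}\|^2,\qquad e_i=\sum_{(a,p)\in M_i}|u_a|^2 .\]
Then $\vc_i=\sum_p\overline{d_{i,p}}\vf_{i,p}$, $e_i\ge|M_i|$ and $\sum_ie_i\le E_u$. Also $\sum_i|F_i-e_i|\le\kappa^2\sum_{a\ne b}|\Phi(t_a-t_b)|\preceq\gamma r$. Let $r_i$ be the number of paths $p$ that occur in $M_i$.

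If $i$ belongs to a found user, feasibility, \eqref{distcor} and \eqref{S} give $|\la\va_\theta,\vc_i\ra|\le r/(2\kappa^2)$ for all $\theta$. Expanding one factor of $\la\vc_i,\vc_i\ra$ yields $\|\vc_i\|^2\le|M_i|r/2\le(E_*-\Delta_i)e_i$, where $\Delta_i:=r/2$. For every other $i$, Cauchy--Schwarz over the $r_i$ occurring paths gives $\|\vc_i\|^2\le(E_*-\Delta_i)F_i$, where $\Delta_i:=r-r_i$. Comparing with \eqref{low},
\[E_*\Big(E_u-\sum_ie_i\Big)+\sum_i\Delta_ie_i\preceq\zeta r^2 .\]
Since $\sum_ir_i\le r$, at most one $i$ has $\Delta_i<r/2$. Such an $i$ exists because $E_u\ge r/2$, and it belongs to a new user $k$. It satisfies $E_u-e_i\preceq\zeta r$ and $r-r_i\preceq\zeta r$, and the other indices contribute $\tO(\zeta r^2)$ to \eqref{low}. Using $\|\vc_i\|^2\le E_kF_i$ and $E_k\le E_*$, we get
\begin{align}\label{tight}
\|\vc_i\|^2=E_kE_u+\tO(\zeta r^2),\qquad\hat Q(u)=E_kE_u+\tO(\zeta r^2).
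\end{align}

\emph{Step 3: the match uses one shift.} By \eqref{tight},
\[\sum_p\|\vf_{i,p}-d_{i,p}\vc_i/E_k\|^2=F_i-\|\vc_i\|^2/E_k\preceq\zeta r .\]
At least $2r_i-r=r-\tO(\zeta r)$ paths occur exactly once in $M_i$. For one of them the summand is $\tO(\zeta)$, and its $\vf_{i,p}$ is a multiple of a single $\va_\theta$. Thus $\|\vc_i/E_k-\alpha\va_\theta\|^2\preceq\zeta$ for some $\alpha\in\mathbb C$, and so $|\la\va_\theta,\vc_i\ra|^2\ge\|\vc_i\|^2-\tO(\zeta r^2)$. By \eqref{norms}, \eqref{S} and \eqref{tight}, the output $\hat\vx$ satisfies
\[\|\hat\vx\|^2=E_k+\tO(\zeta r),\qquad\cor(\hat\vx,\vx_k)\ge E_k-\tO(\zeta r).\]
Hence $\dist(\hat\vx,\vx_k)^2\preceq\zeta r$, with an exponent that does not depend on the iteration. For large $c_1$ the distance is at most $L^{-4}\sqrt r\le\eps\sqrt r$, which closes the induction.

Finally, $\sum_p\|\vf_{i,p}-\alpha d_{i,p}\va_\theta\|^2\preceq\zeta r$. A path matched to a single atom $a$ contributes at least $1-\Phi(\omega)^2\ge c\min\{1,n^2|\omega|^2\}$, where $\omega=t_a-\tau_{i,p}-\theta$. Therefore all but $\tO(\zeta r)\le\eps r$ paths have their own atom with $|\omega|\le\eps/n$. \qed

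\subsection{Proof of Theorem~\ref{th1} for Few Paths}
Let $r\le L^{c_1}$, so that $K^2r^6/n\le L^{5c_1-C_0}$. With probability $1-\tO(K^2r^6/n)$, all differences are isolated in the sense of Lemma~\ref{peaks}, and the event of Lemma~\ref{clique} holds. The peaks then correspond bijectively to the labels.

Suppose that the peaks $t,t',v$ are pairwise related. Each edge of the complete graph on $\{0,t,t',v\}$ is within $2\delta$ of a difference. By Lemma~\ref{clique}, the labels of $t,t',v$ differ pairwise by labels. Two labels differ by a label only if they belong to one user and share exactly one of their positive and negative indices. So for some oriented user $i$, the peaks $t,t'$ correspond to $\tau_{i,p}-\tau_{i,q}$ and $\tau_{i,p'}-\tau_{i,q}$ with $p\ne p'$. The first index of $v$ cannot equal both $p$ and $p'$, so $v$ corresponds to some $\tau_{i,p''}-\tau_{i,q}$. Conversely, the $r-1$ peaks of this form are pairwise related.

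Since $r-1\ge3$, the sets $V$ accepted by Algorithm~\ref{alg1} are exactly these families. By Lemma~\ref{peaks}, $\alpha=|d_{i,q}|+\tO(\chi)$, every location has error $\tO(\sqrt\chi/n)$, and
\[\Big\|\hat\vx_l-\frac{\overline{d_{i,q}}}{|d_{i,q}|}\,\va_{-\tau_{i,q}}\odot\vx_i\Big\|\preceq r\sqrt\chi .\]
For large $C_0$ these errors are below $\eps/n$ and $\eps\sqrt r$. The deletion step removes exactly the peaks of this user, so the argument applies to every iteration. \qed

\subsection{Proof of Theorem~\ref{th2}}
Algorithm~\ref{alg1} takes polynomial time, and Algorithm~\ref{alg2} takes polynomial time per candidate. It remains to verify \eqref{H} for the short list when $r>L^{c_1}$. Here $\chi\le L^{-C_0/2}\le\zeta$, $\lambda_1\le2$ and $m\le L^2$. For user $k$, choose $v_b$ within $1/n$ of $\tau_{k,b}-\tau_{k,1}$, and $\alpha$ nearest to $|d_{k,1}|$.

Let $t$ be a selected peak. For each $b\le m$, the point $t+\tau_{k,1}$ is within $3\delta$ of the value of a form $\ell_b=\ve_{k,b}+(\text{a label})$. Suppose that every $\ell_b$ has a nonzero coordinate at $(k,b)$. Each form has at most three nonzero coordinates, so we can greedily choose $m/3$ forms, each with a nonzero coordinate outside the supports of the earlier ones. They are linearly independent, and their values are within $6\delta$ of each other. The probability that such forms exist for some $k$ is at most
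\[K(mKr^2)^{m/3}(12\delta)^{m/3-1}\le Kn\,(Kr^2/n)^{m/6}\le1/n .\]
Outside this event some $\ell_b$ equals a unit vector $\ve_{k,p}$, so $t$ is within $3\delta$ of $\tau_{k,p}-\tau_{k,1}$. Distinct peaks give distinct $p$, so there are at most $r$ atoms. Lemma~\ref{typ}(b) bounds the number of their differences in a cell by $CL^5\lambda_1$. This gives (A1), and (A2) follows from \eqref{F2}.

Call $(k,p)$ with $p>m$ \emph{good} if $\tau_{k,p}-\tau_{k,b}$ is isolated for all $b\le m$. The expected number of other pairs with $p>m$ is at most $Kr\cdot CmKr^2\delta\preceq\chi^2r$. So there are at most $\chi r$ of them with probability $1-\tO(\chi)$. By Lemma~\ref{peaks}, each good pair yields a selected atom, so there are at least $r/2$ atoms. Such an atom has location error $\tO(\sqrt\chi/n)$, and its amplitude is within $\tO(\chi)$ of $d_{k,p}\overline{d_{k,1}}/|d_{k,1}|$.

Expand $\va_{\tau+\omega}[j]=\va_\tau[j]\sum_l(-\imath2\pi j\omega)^l/l!$ and apply \eqref{F2} for each $l$. The good atoms then contribute a squared error $\tO(\chi r)$. By \eqref{F2}, the remaining paths and atoms contribute $\tO(\chi r+m)$. This proves \eqref{H}. \qed

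\subsection{Proof of Theorem~\ref{th3}}
We first bound the mutual information $\mathsf I$ between $\vy$ and the parameters of user $1$. Let $U=|x_1[j]|^2$, $V=\sum_{k\ge2}|x_k[j]|^2$ and $z=(V+U)/(V+r)$. Their laws do not depend on $j$, and $\E U=r$, $\E U^2\le2r^2$. Reveal the other users, and compare the law of each sample with $\mathcal{CN}(0,V+r)$. This gives $\mathsf I\le n\,\E(z-1-\log z)$.

Ullrich's inequality \cite{ullrich} states that $\E\log|\sum_p\alpha_pe^{\imath\varphi_p}|^2\ge\log\sum_p|\alpha_p|^2-C$ for independent uniform phases. Hence, for every $V$,
\[\E[z-1-\log z\mid V]\le\E\log^+(r/U)\le\E\log(r/U)+\E U/r\le C.\]
If $K\ge2$ and $V\ge(K-1)r/2$, then $z-1-\log z\le(z-1)^2/z\le(U-r)^2/V^2$, whose conditional mean is at most $4/(K-1)^2$. The lower tail inequality for sums of independent nonnegative variables gives $\mathbb P\{V<(K-1)r/2\}\le e^{-(K-1)/16}$. Altogether, $\mathsf I\le Cn/K^2$.

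Next we bound the chance of guessing $\vx_1$. Call a path $p$ \emph{clean} if the other delays of user $1$ are at least $1/n$ away and $|\la\va_{\tau_{1,p}},\vx_1\ra|\ge3/4$. Since $\E|\la\va_{\tau_{1,p}},\vx_1\ra-d_{1,p}|^2\le r/n$, a path fails to be clean with probability at most $18r/n$. Let $\mathcal E$ be the event that $\|\vx_1\|^2\le16r$ and at least $3r/4$ paths are clean. For large $C_1$, Markov's inequality gives $\mathbb P(\mathcal E^c)\le1/8$.

Fix $\vv$, and suppose that $\mathcal E$ holds and $\dist(\vv,\vx_1)\le\sqrt r/20$. Then $\|\vv\|\le5\sqrt r$, so by \eqref{F2} the set $G=\{t:|\la\va_t,\vv\ra|\ge1/2\}$ meets at most $Cr$ cells. By the large sieve, the aligned error has correlation above $1/4$ with $\va_{\tau_{1,p}}$ for at most $0.08r$ clean paths. So for some $\theta$ and some sign, at least $r'=\lceil2r/3\rceil$ of the points $\theta\pm\tau_{1,p}$ lie in $G$. Round $\theta$ to a multiple of $1/n$. For any fixed list of $K$ vectors, a union bound shows that this happens for one of them with probability at most
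\[2Kn\,2^r(Cr/n)^{r'}\le(r/n)^{r/12}.\]
Here we used $Kn\le r(n/r)^2$, $r'-2\ge r/6$ and $n/r\ge C_1$. Fano's inequality now bounds the success probability by
\[\frac18+\frac{12(Cn/K^2+\log2)}{r\log(n/r)},\]
which is less than $1/2$ for small $c_2$ and large $C_1$. \qed

\subsection{Useful Lemmas}\label{sec:lemmas}
Identify the path indices with distinct vectors of $\mathbb F_2^{\lceil\log_2r\rceil}$. Let $\mathcal J$ be the family of zero sets of affine functions, restricted to the path indices and counted with multiplicity. It has fewer than $4r$ members, contains the whole index set, and is closed under complements. For $p\ne q$, exactly a quarter of its members contain $p$ but not $q$.

\begin{lemma}\label{typ}
With probability $1-O(1/n)$, the following hold for every cell.
\begin{itemize}
\item[(a)] It contains at most $L^2$ delays of any one user.
\item[(b)] For all $i,i'$, it contains at most $L^3\lambda_1$ of the numbers $\tau_{i,p}-\tau_{i',q}$ with $(i,p)\ne(i',q)$.
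\item[(c)] It contains at most $L^3\lambda$ differences in total.
\end{itemize}
In addition, (d) $|\sum_{q\in J}d_{k,q}\va_{\tau_{k,q}}[j]|^2\le L^3r$ for all $k$, $j$ and $J\in\mathcal J$.
\end{lemma}
\begin{proof}
If adapted variables $X_l\in[0,B]$ have conditional means summing to at most $\mu$, then $\mathbb P\{\sum X_l\ge2\mu+Bt\}\le e^{-t}$. This follows from $e^x\le1+2x$ on $[0,1]$. It gives (a) with the bound $C\log n$. For (b) and (c), reveal the relevant delays one at a time, and stop if that bound fails. A new delay adds at most $C\log n$ to a given count, with conditional mean at most $Cr/n$. Take $t=C\log n$ and a union bound. Part (d) is Hoeffding's inequality in the phases.
\end{proof}

\begin{lemma}\label{noise}
Condition on channels satisfying (d), and let $\xi[j]=|y[j]|^2-\sigma^2-\sum_k|x_k[j]|^2$. For any fixed family of at most $n^N$ vectors $\vf$, where $N\ge1$, with probability $1-O(1/n)$ all of them satisfy $|\la\vf,\bm\xi\ra|\preceq\chi\sqrt N\|\vf\|$.
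\end{lemma}
\begin{proof}
The $\xi[j]$ are independent and centered, with sub-exponential norm $\tO(Kr)$. Truncation at a level $\tO(Kr)$ leaves all of them unchanged with probability $1-O(1/n)$, and moves their means by at most $n^{-5}$. Apply Hoeffding's inequality and a union bound.
\end{proof}

The next lemma is the core of the argument. Its proof combines decoupling by bipartitions \cite{bt} with random sparsification in the spirit of Maurey \cite{pisier}. Both are applied after removing the terms that come from large overlaps with true channels.

\begin{lemma}[Structure of the score]\label{structure}
Let $\gamma\le2L^{-c_1}$. With probability $1-O(1/n)$, every admissible $u$ has sets $M_i$, using each atom at most once overall, for which the vectors \eqref{ci} satisfy \eqref{S}.
\end{lemma}
\begin{proof}
\emph{Step 1: removing the waveforms.} Let $\vf=|\vu|^2-E_u\bm1$, so that $\|\vf\|\preceq r$, and define
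\begin{align}\label{Q}
Q=\sum_k\la\vf,|\vx_k|^2-E_k\bm1\ra=\sum_k\sum_{p\ne q}\sum_{a\ne b}\overline{u_a}u_b\,d_{k,p}\overline{d_{k,q}}\,\Phi(t_a-t_b-\tau_{k,p}+\tau_{k,q}).
\end{align}
Then
\[\hat Q(u)-Q=\la\vf,\bm\xi\ra-\la\vf,\bm1\ra\Big(\la\bm1,\bm\xi\ra+\sum_k(\|\vx_k\|^2-E_k)\Big).\]
The last sum is $\tO(\lambda)$ by (c) and \eqref{F1}. Lemma~\ref{noise} with $N=Cr$ gives $|\hat Q(u)-Q|\preceq\chi r^{3/2}+\lambda r\preceq\sqrt\gamma\,r^2$ for all admissible $u$. By (c) and \eqref{F1}, we also have
\begin{align}\label{mass}
\Sigma:=\sum_k\sum_{p\ne q}\sum_{a\ne b}|\Phi(t_a-t_b-\tau_{k,p}+\tau_{k,q})|\preceq\lambda r^2 .
\end{align}

\emph{Step 2: heavy shifts.} Put $\Lambda=1+K\min\{1,r^2/n\}$ and $\eta=\gamma^{1/4}/\Lambda$. Checking the cases $r^2\le n$ and $r^2>n$ gives $\lambda\le\lambda_1\Lambda$ and $\lambda_1\Lambda^2\le8\gamma r$. Therefore
\begin{align}\label{eta}
\lambda_1/\eta^2\le8\sqrt\gamma\,r,\qquad\eta^2r\ge1,\qquad\lambda/\eta\le8\gamma^{3/4}r .
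\end{align}
The \emph{shift} of a triple $(i,a,p)$ is $\theta_{iap}=t_a-\tau_{i,p}$. For a cell $\Gamma$, call $(i,\Gamma)$ \emph{heavy} if $\theta_{iap}\in\Gamma$ for at least $\eta r$ pairs $(a,p)$. The corresponding triples are \emph{matches}, and all other triples are \emph{light}. For now let $M_i$ consist of all matches with first entry $i$.

Take any $N\le\lceil2/\eta\rceil$ heavy pairs. If distinct matches $(i,a,p)$ and $(i',a,p')$ have shifts in $\Gamma$ and $\Gamma'$, then $\tau_{i,p}-\tau_{i',p'}\in\Gamma'-\Gamma$. Given the two heavy pairs, (b) leaves $\tO(\lambda_1)$ choices of $(p,p')$, and (A1) then leaves $\tO(1)$ choices of $a$. So only $\tO(N^2\lambda_1)=\tO(\sqrt\gamma r)$ pairs of these matches share an atom, and their total number is at most $r+\tO(\sqrt\gamma r)<2r$. As this number is at least $N\eta r$, we get $N<2/\eta$. Thus there are fewer than $2/\eta$ heavy pairs in all, and the bounds just proved apply to all matches.

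Summing \eqref{ci} over all pairs $(a,p)$ would give $\vu\odot\overline{\vx_i}$. For each $i$, the light triples have fewer than $\eta r$ shifts per cell. Hence \eqref{F1} gives
\begin{align}\label{light}
\sum_{(b,q):\,(i,b,q)\text{ light}}|\Phi(\theta-\theta_{ibq})|\preceq\eta r,\qquad
|\la\va_\theta,\vu\odot\overline{\vx_i}-\vc_i\ra|\preceq\eta r .
\end{align}
This is the first part of \eqref{S}.

\emph{Step 3: the matched terms.} Let $A_{k,p}$ and $B_{k,p}$ be the sets of atoms matched to $p$ under $(k,+)$ and $(k,-)$. By (A1), each has size $\tO(1/\eta)$. Their sizes sum to at most $2r$.

Fix $k,p$ and $a\in A_{k,p}$, and let $i=(k,+)$. The summand of \eqref{Q}, summed over all $(b,q)$, equals $\overline{u_a}d_{i,p}\la\va_{\theta_{iap}},\vu\odot\overline{\vx_i}\ra$. The terms with $b=a$ or $q=p$ contribute $\tO(1)$. By \eqref{light}, the terms of \eqref{Q} with $a\in A_{k,p}$ therefore sum to $\sum_k\|\vc_{(k,+)}\|^2+\tO(\eta r^2)$.

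For $i=(k,-)$, the argument of $\Phi$ in \eqref{Q} is $\theta_{iaq}-\theta_{ibp}$. In the same way, the terms with $b\in B_{k,p}$ sum to $\sum_k\|\vc_{(k,-)}\|^2+\tO(\eta r^2)$. The terms counted twice contribute $\tO(\sum_{k,p}|A_{k,p}||B_{k,p}|)=\tO(r/\eta)=\tO(\eta r^2)$. Thus
\begin{align}\label{split}
Q=\sum_i\|\vc_i\|^2+\frac4{|\mathcal J|}\sum_{J\in\mathcal J}Z_J+\tO(\eta r^2),\qquad
Z_J=\sum_{k}\sum_{p\in J}d_{k,p}\sum_{a,b}W_{k,p}(a,b),
\end{align}
where
\[W_{k,p}(a,b)=\overline{u_a}u_b\sum_{q\notin J}\overline{d_{k,q}}\,\Phi(t_a-t_b-\tau_{k,p}+\tau_{k,q})\]
if $a\ne b$, $a\notin A_{k,p}$ and $b\notin B_{k,p}$, and $W_{k,p}(a,b)=0$ otherwise. From now on, sums over $p$ run over $J$.

\emph{Step 4: sparsification.} For a subset $S$ of the atoms, let $Y_{k,p}(S)=\sum_{a,b\in S}W_{k,p}(a,b)$. This number is determined by the delays, the amplitudes with path index outside $J$, and a \emph{description}. The description consists of $J$, the atoms in $S$, and the list of heavy pairs. Regard it as a free parameter. There are at most $n^{C(l+1/\eta)}$ descriptions with $l$ atoms. For each fixed one, the $Y_{k,p}$ are independent of the phases with path index in $J$. By Hoeffding's inequality and a union bound, with probability $1-O(1/n)$,
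\[\Big|\sum_{k,p}d_{k,p}Y_{k,p}(S)\Big|^2\preceq(|S|+1/\eta)\sum_{k,p}|Y_{k,p}(S)|^2\]
for all descriptions, and hence for all $u$, $J$ and $S$.

Fix channels in this event, and put each atom in $S$ independently with probability $\eta$. The sum on the left has mean $\eta^2Z_J$, and $\E|S|+1/\eta\le2\eta r$. Writing each indicator as $\eta$ plus a centered variable gives $\E\sum_{k,p}|Y_{k,p}(S)|^2\le\eta^4I_1+2\eta^3I_2+2\eta^2I_3$, where
\begin{align*}
I_1&=\sum_{k,p}\Big|\sum_{a,b}W_{k,p}(a,b)\Big|^2,\qquad I_3=\sum_{k,p,a,b}|W_{k,p}(a,b)|^2,\\
I_2&=\sum_{k,p,a}\Big|\sum_bW_{k,p}(a,b)\Big|^2+\sum_{k,p,b}\Big|\sum_aW_{k,p}(a,b)\Big|^2 .
\end{align*}
By Cauchy--Schwarz,
\begin{align}\label{Z}
|Z_J|^2\preceq r\,(\eta I_1+I_2+I_3/\eta).
\end{align}
We bound the three terms in turn. Write $\vx_k'=\sum_{q\notin J}d_{k,q}\va_{\tau_{k,q}}$, and recall that $\Lambda=\lambda$ if $r^2\le n$, while $\Lambda=K+1$ otherwise.
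\begin{itemize}
\item \emph{Bounding $I_1$.} If $r^2\le n$, then (A1) and \eqref{F1} give $\sum_{a,b}|W_{k,p}(a,b)|\preceq r\lambda_1\le2r$. So $I_1\preceq r\Sigma\preceq\lambda r^3$.

Now let $r^2>n$. Without the exclusion of $A_{k,p}$ and $B_{k,p}$, the inner sum would be $\la\vf\odot\vx_k',\va_{\tau_{k,p}}\ra$. By \eqref{F2}, (a), (d) and (A2), the squared moduli of these numbers sum over $p$ to $\tO(r^3)$. Excluding $A_{k,p}$ changes the inner sum by at most
\[\kappa^3\sum_{a\in A_{k,p}}\sum_{b,q}|\Phi(\theta_{iap}-\theta_{ibq})|,\qquad i=(k,+).\]
Each of the at most $2r$ matches $(i,b,q)$ contributes $\tO(1)$ by (A1). The light triples contribute $\tO(|A_{k,p}|\eta r)=\tO(r)$ by \eqref{light}. The same holds for $B_{k,p}$, so $I_1\preceq Kr^3$. In both cases, $I_1\preceq\Lambda r^3$.

\item \emph{Bounding $I_2$.} We treat the first sum, with $i=(k,+)$; the second is the same with $i=(k,-)$. Only light triples $(i,a,p)$ contribute. We have $|\sum_bW_{k,p}(a,b)|\le\kappa^3(H+H')$, where $H$ and $H'$ sum $|\Phi(\theta_{iap}-\theta_{ibq})|$ over the light and the matched triples $(i,b,q)$, respectively, with $b\ne a$ and $q\ne p$. Here $H\preceq\eta r$, and the total of $H$ over the light $(i,a,p)$ is at most $\Sigma$. Also $H'\le2r$, and its total is $\tO(\eta r^2)$, by applying \eqref{light} at each match. Hence $I_2\preceq\eta\lambda r^3$.

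Alternatively,
\[\sum_bW_{k,p}(a,b)=\overline{u_a}\la\va_{\theta_{iap}},\vu\odot\overline{\vx_k'}\ra+\tO(1+|B_{k,p}|).\]
Apply \eqref{F2} to the light shifts, using $\|\vu\odot\overline{\vx_k'}\|^2\preceq r^2$. This gives $I_2\preceq K\eta r^3+Kr^2+r^2/\eta\preceq K\eta r^3$ by \eqref{eta}. In both cases, $I_2\preceq\eta\Lambda r^3$.

\item \emph{Bounding $I_3$.} By (a) and \eqref{F1}, $|W_{k,p}(a,b)|\preceq1$. So $I_3\preceq\Sigma\preceq\lambda r^2$ by \eqref{mass}.
\end{itemize}
Now \eqref{Z} and \eqref{eta} give $|Z_J|^2\preceq r^4(\eta\Lambda+\lambda/(\eta r))\preceq\gamma^{1/4}r^4$. With Step 1 and \eqref{split}, this is the second part of \eqref{S}.

Finally, discard the $\tO(\sqrt\gamma r)$ matches that share an atom with another match. The vectors $\vc_i$ change by $\tO(\sqrt\gamma r)$ in total norm. Since $\sum_i\|\vc_i\|\le2\kappa^2r$, both parts of \eqref{S} persist.
\end{proof}

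\begin{lemma}\label{peaks}
Call a difference \emph{isolated} if $0$ and all other differences are at least $20\delta$ away. A given difference fails to be isolated with probability at most $CKr^2\delta$. If $\chi\le L^{-c_1}$, then with probability $1-O(1/n)$ the following hold. Every peak is within $\delta$ of a difference. Every isolated difference $\omega=\tau_{k,p}-\tau_{k,q}$ has exactly one peak $t$ within $10\delta$, and
\[n|t-\omega|\preceq\sqrt\chi,\qquad|R(t)-d_{k,p}\overline{d_{k,q}}|\preceq\chi .\]
\end{lemma}
\begin{proof}
The first claim is a union bound over nonzero forms. Let $G(t)=e^{-\pi(n|t|/L)^2}$. By Poisson summation, $\frac Ln\sum_je^{-\pi(Lj/n)^2}e^{\imath2\pi jt}=G(t)+O(n^{-10})$. Lemma~\ref{noise} then gives, uniformly on the grid,
\[R(t)=\Big(\sigma^2+\sum_kE_k\Big)G(t)+\sum_k\sum_{p\ne q}d_{k,p}\overline{d_{k,q}}\,G(t-\tau_{k,p}+\tau_{k,q})+\tO(\chi).\]
Since $G(t)\le n^{-10}$ for $|t|\ge\delta$, every peak is within $\delta$ of a difference. Within $19\delta$ of an isolated $\omega$, we have $R(t)=d_{k,p}\overline{d_{k,q}}G(t-\omega)+\tO(\chi)$. The maximizer of $|R|$ there is the only peak there. It satisfies $G(t-\omega)\ge1-\tO(\chi)$, which gives both bounds.
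\end{proof}

\begin{lemma}\label{clique}
Let $K^2r^6\delta\le1$. With probability at least $1-CK^2r^6\delta$, the following holds. Assign labels to the oriented edges of the complete graph on four vertices, with opposite labels for opposite orientations. If the sum around every triangle has value within $6\delta$ of $0$, then every such sum is the zero vector.
\end{lemma}
\begin{proof}
A labeling defines a linear map from the three-dimensional cycle space of the graph to $\mathbb Q^{Kr}$. Suppose that its rank is $\rho\ge1$. The triangles span the cycle space, so the labeling satisfies the hypothesis with probability at most $(12\delta)^\rho$.

View the six labels as the edges of a multigraph on the paths they involve, and let $N$ be its number of components. We claim that $N\le2\rho$. This is clear for $\rho=3$. A nonzero element of the kernel uses at least three edges, and it cannot use exactly one edge of a component. If $\rho=2$, some component thus has at least three edges, or two components have at least two each. So $N\le4$.

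Let $\rho=1$, and suppose that $N\ge3$. If some component is a single edge, the two-dimensional kernel is the cycle space of the other five edges. It then contains two triangles with a common edge. Each lies in one component, so $N\le2$, a contradiction. Otherwise there are three components with two edges each. For each of them, some nonzero kernel element vanishes on one of its edges, and hence on both. This element cannot be supported on a triangle, so it is a multiple of a four-cycle on the other edges. The kernel thus contains all three four-cycles. They are pairwise orthogonal, which contradicts its dimension.

The labels span a space of dimension at most $3+\rho$, so the multigraph has at most $3+\rho+N\le6\rho$ vertices. Each component belongs to one user. Hence there are at most $C(K^2r^6)^\rho$ labelings of rank $\rho$, and a union bound finishes the proof.
\end{proof}

\section{Conclusion}
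We have shown that the channels in JBSD can be resolved and separated without codebooks, and that the sample complexity is $K^2r$ up to logarithmic factors. The logarithmic exponents are large and have not been optimized, and we make no claim about performance at small sizes. Our theorems do not cover $r\le3$. We also leave open whether an efficient method exists between $K^2r$ and $K^2r^2$ samples when both $K$ and $r$ are large.

\begin{thebibliography}{99}
\bibitem{xiang} Z. Xiang, H. Wang, J. Lv, Y. Wang, Y. Wang, Y. Ma, and J. Chen, ``Riemannian gradient descent method to joint blind super-resolution and demixing in ISAC,'' arXiv:2410.08607, 2024.
\bibitem{chi} Y. Chi, ``Guaranteed blind sparse spikes deconvolution via lifting and convex optimization,'' \emph{IEEE J. Sel. Topics Signal Process.}, 2016.
\bibitem{vhl} J. Chen, W. Gao, S. Mao, and K. Wei, ``Vectorized Hankel lift: A convex approach for blind super-resolution of point sources,'' \emph{IEEE Trans. Inf. Theory}, 2022.
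\bibitem{vargas} E. Vargas, K. V. Mishra, R. Jacome, B. M. Sadler, and H. Arguello, ``Dual-blind deconvolution for overlaid radar-communications systems,'' \emph{IEEE J. Sel. Areas Inf. Theory}, 2023.
\bibitem{daei} S. Daei, S. Razavikia, M. Skoglund, G. Fodor, and C. Fischione, ``Timely and painless breakups: Off-the-grid blind message recovery and users' demixing,'' \emph{IEEE Trans. Inf. Theory}, 2025.
\bibitem{chen} J. Chen, ``Fast and provable simultaneous blind super-resolution and demixing for point source signals: Scaled gradient descent without regularization,'' arXiv:2407.09900, 2024.
\bibitem{pu} H. Pu, A. Musallam, H. Li, and L. Hanzo, ``Blind OFDM-ISAC relying on asymmetric modem constellations,'' arXiv:2604.26200, 2026.
\bibitem{ranieri} J. Ranieri, A. Chebira, Y. M. Lu, and M. Vetterli, ``Phase retrieval for sparse signals: Uniqueness conditions,'' arXiv:1308.3058, 2013.
\bibitem{baechler} G. Baechler, M. Krekovi\'c, J. Ranieri, A. Chebira, Y. M. Lu, and M. Vetterli, ``Super resolution phase retrieval for sparse signals,'' \emph{IEEE Trans. Signal Process.}, 2019.
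\bibitem{zhang} R. Zhang and H. Zhang, ``Stability of sparse crystallographic phase retrieval,'' arXiv:2611.40405, 2026.
\bibitem{joh} K. Jaganathan, S. Oymak, and B. Hassibi, ``Sparse phase retrieval: Uniqueness guarantees and recovery algorithms,'' \emph{IEEE Trans. Signal Process.}, 2017.
\bibitem{boumal} N. Boumal, T. Bendory, R. R. Lederman, and A. Singer, ``Heterogeneous multireference alignment: A single pass approach,'' in \emph{Proc. CISS}, 2018.
\bibitem{mont} H. L. Montgomery, ``The analytic principle of the large sieve,'' \emph{Bull. Amer. Math. Soc.}, vol. 84, 1978.
\bibitem{ullrich} D. C. Ullrich, ``An extension of the Kahane--Khinchine inequality in a Banach space,'' \emph{Israel J. Math.}, vol. 62, 1988.
\bibitem{bt} J. Bourgain and L. Tzafriri, ``Invertibility of `large' submatrices with applications to the geometry of Banach spaces and harmonic analysis,'' \emph{Israel J. Math.}, vol. 57, 1987.
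\bibitem{pisier} G. Pisier, ``Remarques sur un r\'esultat non publi\'e de B. Maurey,'' \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.
\end{thebibliography}
\end{document}
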